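# How Many Computational Graphs Does It Take to Amplify a Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing with a single computational graph always has a rank-one matrix among its most amplified inputs. Roth (2026) proposes sums of Kronecker products as a remedy and states that $\rho$ computational graphs can maximally amplify any target of rank $\rho$. We determine how far this result can be improved.

Two computational graphs suffice for every target. The cost of using few graphs lies in the margin, the relative gap between the amplification of the target and that of its competitors. For every target and every number $r\ge4$ of graphs, we determine the optimal margin up to absolute constants, as an explicit function of the target's singular values.

In the worst case, a constant margin takes $\Theta(\sqrt\rho)$ graphs, or $\Theta(\rho)$ if the layer must also reproduce the target. Four graphs give a constant margin for well-conditioned targets. They also do so for every power law of the squared singular values except $1/k$.

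## 1 Introduction

### 1.1 Motivation

A linear message-passing step $X\mapsto AXW$ is a single Kronecker product. Its aggregation matrix $A$ favors the same node signals in every feature channel. Roth (2026) calls this shared component amplification (SCA) and identifies it as a cause of rank collapse. His remedy is a sum of Kronecker products (SKP),
$$T(X)=\sum_{i=1}^r A_iXW_i,\qquad A_i\in\mathbb R^{n\times n},\quad W_i\in\mathbb R^{d\times d},\tag{1}$$
in which each $A_i$ is one computational graph. His proposition "An SKP can avoid SCA" states that $r=\operatorname{rank}(V)$ terms can amplify a given target $V$ strictly more than any matrix that is not a multiple of $V$.

Each term costs one aggregation, and the layers evaluated in that thesis use only a few. The proposition does not say what such layers can achieve for targets of high rank, or by how much the target can be favored.

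### 1.2 Research Questions

**Research Question 1.** *What is the smallest number of computational graphs that makes a given target the uniquely most amplified representation?*

**Research Question 2.** *By what margin can $r$ computational graphs favor the target, and which property of the target decides this?*

### 1.3 Main Contributions and Outline

The answer to the first question is two, for every rank $\rho\ge2$ (Proposition 5.2).

For the second, we introduce a quantity $B_R(V)$, the spectral resistance of $V$ at scale $R$. The optimal margin is of order $1/B_{r^2}(V)$. Among layers with $T(V)=V$, it is of order $1/B_r(V)$ (Theorem 6.1). This gives the following orders for $r\ge4$.

| Target | Optimal margin | With $T(V)=V$ |
|---|---|---|
| Worst case of rank $\rho$ | $\min\{1,r^2/\rho\}$ | $\min\{1,r/\rho\}$ |
| Bounded condition number | $1$ | $1$ |
| $\sigma_k^2\propto k^{-\eta}$, fixed $\eta\ne1$ | $1$ | $1$ |
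| $\sigma_k^2\propto 1/k$ | $\min\{1,\log^2r/\log^2\rho\}$ | $\min\{1,\log^2r/\log^2\rho\}$ |

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 bounds the margin of every SKP, and Section 5 constructs matching layers. Section 6 combines the two.

## 2 Related Work

**Multiple Computational Graphs.** Roth and Liebig (2023) show that $d$ terms can amplify independent signals in $d$ channels. Roth et al. (2024) and Roth and Liebig (2025) derive layers of the form (1) from edge splits and spectral convolutions.

The proof of the proposition in Roth (2026) projects $\rho$ columns separately. The top singular space of that layer has dimension $\rho$, so its margin is zero. The statement is nevertheless true: for unit vectors $a,b$ and a normalized target, $P\mapsto\langle P,V\rangle ab^\top$ has $\rho$ terms and margin one.

**Eigenvectors of Operators With Few Terms.** Kressner and Uschmajew (2016), building on Arad et al. (2012), bound the singular values of a gapped eigenvector by comparing rank growth with convergence speed. Anshu et al. (2020) show that a spectral gap limits the entanglement spread of a ground state. Their examples include a rank-one matrix plus a flat spectrum, which is also our worst case. The insight that spread, rather than rank, is the obstacle comes from this literature.

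For that example, the Kressner–Uschmajew estimate bounds the margin by $O(\log r/\log\rho)$. We obtain the optimal orders $r^2/\rho$ and $r/\rho$. To our knowledge, matching bounds for arbitrary spectra were not known.

**Quantum Expanders.** If all singular values are equal, quantum expanders give a constant margin with boundedly many terms (Hastings, 2007; Ben-Aroya et al., 2010; Aharonov et al., 2014). Random non-unital expanders are also known (González-Guillén et al., 2018), but their fixed point is not prescribed.

We borrow three ideas from this area. Hastings and Harrow (2009) combine expansion on pairs with a diagonal matrix. Lemma 5.1 is an instance of the $\chi^2$ contraction studied by Temme et al. (2010). The $1/\cosh$ averaging in Lemma 5.5 comes from work on quantum Gibbs samplers (Chen et al., 2023; Rouzé et al., 2024).

## 3 Fundamentals

### 3.1 Notation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $T^*$ for the adjoint of a layer. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

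The target $V\in\mathbb R^{n\times d}$ has norm one, rank $\rho\ge2$, and singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$. We set
$$p_k=\sigma_k^2,\qquad p(a,b]=\sum_{a<k\le b}p_k,$$
with $p_k=0$ for $k>\rho$. For $f\in\mathbb R^\rho$,
$$\operatorname{Var}_p(f)=\min_z\sum_kp_k(f_k-z)^2=\sum_{k<l}p_kp_l(f_k-f_l)^2 .$$

### 3.2 Margin and Spectral Resistance

**Definition 3.1 (Margin).** *A layer $T$ amplifies $V$ with margin $\mu\in[0,1]$ if $\|T(V)\|=1$ and*
$$\|T(P)\|^2\le\|P\|^2-\mu\operatorname{dist}(P,\mathbb RV)^2\quad\text{for all }P.$$
*The supremum of $\mu$ over all layers (1) is $\mu_r(V)$. The supremum over those with $T(V)=V$ is $\nu_r(V)$.*

If $V$ is a top singular vector of $T$, the best margin after rescaling is $1-s_2^2/s_1^2$, where $s_1\ge s_2$ are the two largest singular values of $T$. Roth's property is a positive margin. If also $T(V)=V$, then
$$\|T^l(X)-\langle X,V\rangle V\|\le(1-\mu)^{l/2}\|X\|,$$
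so the margin controls how quickly $V$ dominates with depth.

If $T$ has margin $\mu$, then $T^*T$ fixes $V$, has $r^2$ terms, and also has margin $\mu$.

**Definition 3.2 (Spectral Resistance).** *For an integer $R\ge2$, let $w_R(k)=p(k,Rk]$. An $R$-chain is a sequence of integer cuts $1\le k_1<\dots<k_\ell<\rho$ with $k_{t+1}\ge Rk_t$. Define*
$$B_R(V)=1+\max_{R\text{-chains}}\ p(0,k_1]\;p(k_\ell,\rho]\,\sum_{t=1}^\ell\frac1{w_R(k_t)} .$$

The resistance is large when the spectrum has substantial mass on both sides of a long or thin stretch, measured on a logarithmic index scale. We usually omit the argument $V$.

**Lemma 3.3 (Change of Scale).** If $2\le R\le R'\le\lambda R$, then $B_R\le2\lambda(1+\lceil\log_2\lambda\rceil)B_{R'}$.

*Proof.* As $p$ is non-increasing, $w_{R'}(k)\le\frac{R'-1}{R-1}w_R(k)\le2\lambda w_R(k)$. Let $j=1+\lceil\log_2\lambda\rceil$. Taking every $j$-th cut splits an $R$-chain into at most $j$ chains at scale $R'$. For each of them, both mass factors are at least those of the original chain. ∎

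### 3.3 Two Classical Tools

The first tool is a standard form of property (T) (Kazhdan, 1967; Bekka et al., 2008). It follows by taking a high power of a lazy random walk on generators.

**Fact 3.4 (Uniform Expansion).** Let $\varepsilon=1/28$. There are $g_1,\dots,g_m\in\mathrm{SL}_3(\mathbb Z)$ with the following property. For every action of this group on a finite set, the operator $\mathcal AF(x)=\frac1m\sum_aF(g_ax)$ satisfies $\|\mathcal A-\Pi\|_2\le\varepsilon$, where $\Pi$ averages over each orbit.

We split the positive integers into consecutive blocks $I_0=\{1\},I_1,I_2,\dots$. For $j\ge1$, the block $I_j$ is identified with the projective plane over the $j$-th prime field. The sizes $1,7,13,31,\dots$ increase, and $|I_j|\le7|I_{j-1}|$ by Bertrand's postulate.

The group acts transitively on each block and on the ordered pairs of distinct points of a block. It also acts transitively on $I_i\times I_j$ for $i\ne j$, by the Chinese remainder theorem applied to elementary matrices.

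The second tool is the discrete Hardy inequality (Muckenhoupt, 1972; Miclo, 1999), applied on both sides of a median.

**Fact 3.5 (Hardy Inequality).** Let $(M_1,\dots,M_N)$ be a positive probability vector and let $v_1,\dots,v_{N-1}>0$. For all $z\in\mathbb R^N$,
$$\operatorname{Var}_M(z)\le8b\sum_tv_t(z_{t+1}-z_t)^2,\qquad b=\max_{i\le j<N}\Big(\sum_{t\le i}M_t\Big)\Big(\sum_{t>j}M_t\Big)\sum_{t=i}^j\frac1{v_t}.$$

## 4 The Limits of a Sum of Kronecker Products

An operator that annihilates $V$ maps the tail of its singular value decomposition to the negative of the image of its head. With few terms, this image has low rank. A matrix of low rank has little overlap with a thin tail, and this forces a small margin.

**Theorem 4.1 (Upper Bound on the Margin).** For every $V$ and $r\ge2$,
$$\mu_r(V)\le147/B_{r^2}\qquad\text{and}\qquad\nu_r(V)\le588/B_r .$$

*Proof.* Let $T$ have margin $\mu$. For the first bound, set
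$$H=I-T^*T,\qquad R=r^2,\qquad\gamma=\mu .$$
For the second, set
$$H=(2I-T-T^*)/4,\qquad R=r,\qquad\gamma=\mu/4,$$
and note that $T^*(V)=V$ and $1-\sqrt{1-\mu}\ge\mu/2$. In both cases, $H$ is self-adjoint, has at most $3R$ terms, and satisfies
$$0\preceq H\preceq I,\qquad H(V)=0,\qquad\langle P,H(P)\rangle\ge\gamma\operatorname{dist}(P,\mathbb RV)^2 .$$
It suffices to show $\gamma B_R\le147$.

Fix an $R$-chain and write $w_t=w_R(k_t)$ and $S=\sum_t1/w_t$. Let $V_{(a,b]}$ be the part of the singular value decomposition of $V$ with indices in $(a,b]$. Define
$$Z'_t=V_{(k_t,2k_t]},\qquad Z_t=V_{(2k_t,\rho]},\qquad Y_t=H(Z_t)=-H(V_{(0,2k_t]}).$$
The last expression shows $\operatorname{rank}Y_t\le6Rk_t$. Von Neumann's trace inequality and Cauchy–Schwarz give
$$|\langle Y_t,Z_u\rangle|\le\|Y_t\|\;p(2k_u,\,2k_u+6Rk_t]^{1/2}.\tag{2}$$

For $u=t$, monotonicity of $p$ bounds the mass in (2) by $\frac{6R}{R-1}w_t\le12w_t$. Since $H^2\preceq H$, we have $\|Y_t\|^2\le\langle Y_t,Z_t\rangle$. Hence $\|Y_t\|^2\le12w_t$.

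For $u>t$, every $p_k$ with $k>2k_u$ is at most $w_u/k_u$. The mass in (2) is therefore at most $6Rk_tw_u/k_u\le12\cdot2^{-(u-t)}w_u$. By symmetry of $H$, for all $t,u$,
$$|\langle Z_t,H(Z_u)\rangle|\le12\cdot2^{-|u-t|/2}\sqrt{w_tw_u}.$$

As $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, the matrix $Z=\sum_tZ_t/w_t$ satisfies $\langle Z,H(Z)\rangle\le72S$. The $Z'_t$ are orthogonal with $\|Z'_t\|^2\le w_t$, so $Z'=\sum_tZ'_t/w_t$ satisfies $\|Z'\|^2\le S$. For $P=Z+Z'$, we obtain $\langle P,H(P)\rangle\le146S$.

The matrix $P$ arises from $V$ by multiplying each $\sigma_k$ by a number $f_k$. This number is $0$ for $k\le k_1$ and $S$ for $k>k_\ell$. Thus
$$\operatorname{dist}(P,\mathbb RV)^2=\operatorname{Var}_p(f)\ge p(0,k_1]\,p(k_\ell,\rho]\,S^2 .$$
Maximizing over chains gives $\gamma(B_R-1)\le146$. Since $\gamma\le1$, the claim follows. ∎

The theorem places no restriction on the $A_i$. It therefore covers edge splits, signed edge weights, and attention heads with fixed coefficients.

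## 5 Constructing Layers With Optimal Margin

Write $V=U\Sigma U'^\top$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\rho)$. We construct layers $T:\mathbb R^{\rho\times\rho}\to\mathbb R^{N\times N}$ for the target $\Sigma$, allowing rectangular factors.

If $N\le\min\{n,d\}$, such a layer yields the layer $P\mapsto U\,T(U^\top PU')\,U'^\top$ for $V$. Here the outer factors are truncated or extended to $N$ orthonormal columns. This keeps the number of terms and the margin, since the discarded part of $P$ is orthogonal to $V$. The new layer fixes $V$ if $T$ fixes $\Sigma$.

For $P\in\mathbb R^{\rho\times\rho}$, we write $P=P_{\rm diag}+P_{\rm off}$ and $P_{kk}=\sigma_kf_k$. Then
$$\operatorname{dist}(P,\mathbb R\Sigma)^2=\|P_{\rm off}\|^2+\operatorname{Var}_p(f).\tag{3}$$

### 5.1 From Couplings to Layers

Let $J$ be a non-negative matrix with $\rho$ columns. Its *degree* is the largest number of non-zero entries in a row or column. Its *energy* is
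$$\mathcal E_J(f)=\sum_y\min_z\sum_kJ_{yk}(f_k-z)^2 .$$
We call $J$ a *coupling* if it has column sums $p_k$ and no zero row.

**Lemma 5.1 (Couplings Define Layers).** Let $J$ be a coupling of degree at most $s$, with row sums $\sigma_y'^2$. There is an $s$-term layer $T_J$ with $T_J(\Sigma)=\operatorname{diag}(\sigma')$. It maps diagonal matrices to diagonal matrices and off-diagonal matrices to off-diagonal matrices. Moreover,
$$\|T_J(P_{\rm diag})\|^2=\|P_{\rm diag}\|^2-\mathcal E_J(f),\qquad\|T_J(P_{\rm off})\|\le\|P_{\rm off}\| .$$

*Proof.* By König's edge-coloring theorem, the support of $J$ splits into $s$ matchings. Let $A_a$ have the entries $(J_{yk}/(\sigma'_y\sigma_k))^{1/2}$ on matching $a$ and zeros elsewhere. Set $T_J(P)=\sum_aA_aPA_a^\top$.

Matchings preserve equality and inequality of indices, so the diagonal and off-diagonal parts do not mix. On the diagonal,
$$T_J(P)_{yy}=\sum_kJ_{yk}f_k/\sigma'_y .$$
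This gives the value of $T_J(\Sigma)$ and the first identity.

For an edge $(y,k)$ of matching $a$, let $\phi_a(y)=J_{yk}/\sigma_y'^2$ and $\psi_a(k)=J_{yk}/p_k$. Both are zero at unmatched indices, so $\phi(y)$ and $\psi(k)$ are probability vectors in $a$. For $y\ne y'$ with partners $k_a,l_a$,
$$T_J(P)_{yy'}=\sum_a\big(\phi_a(y)\phi_a(y')\,\psi_a(k_a)\psi_a(l_a)\big)^{1/4}P_{k_al_a}.$$
Apply Cauchy–Schwarz, use $\sum_a\sqrt{\phi_a(y)\phi_a(y')}\le1$, and sum over $y\ne y'$. This gives
$$\|T_J(P_{\rm off})\|^2\le\sum_{k\ne l}\Big(\sum_a\sqrt{\psi_a(k)\psi_a(l)}\Big)P_{kl}^2\le\|P_{\rm off}\|^2.\tag{4}$$
∎

A coupling of degree two now answers Research Question 1.

**Proposition 5.2 (Two Computational Graphs Suffice).** Every $V$ of rank at least two has $\mu_1(V)=0$ and $\mu_2(V)>0$.

*Proof.* A single Kronecker product has a top singular vector of rank one, so $\mu_1(V)=0$.

For two terms, use the matchings $J_{kk}=p_k/k$ and $J_{k-1,k}=(1-1/k)p_k$. This coupling has $\rho$ rows, and its energy vanishes only for constant $f$. The vectors $\psi(k)=(1/k,1-1/k)$ are distinct, so every coefficient in (4) is less than one. Hence $\|T_J(P)\|<\|P\|$ for all $P\notin\mathbb R\Sigma$. ∎

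### 5.2 Sparse Couplings With Large Energy

We first treat a window of indices whose endpoints differ by a factor of at most $R$. Placing its mass on square grids allows a degree of order $\sqrt R$.

**Lemma 5.3 (One Window).** Let $1\le\alpha\le\beta\le\min\{R\alpha,\rho\}$ be integers. There is a non-negative matrix $J$ with at most $4\beta$ rows and degree at most $C\sqrt R$. Its $k$-th column sums to at most $p_k$ and vanishes unless $\alpha/2\le k\le\beta$. For all $f$,
$$\min_z\sum_{k=\alpha}^\beta p_k(f_k-z)^2\le14\,\mathcal E_J(f).$$

*Proof.* Let $\omega$ be the sum of $\min\{p_k,p_\alpha\}$ over $\alpha/2\le k\le\beta$. On this range, set $\pi_k=\min\{p_k,p_\alpha\}/\omega$. At least $\alpha/2$ indices carry the largest weight, so $\pi_k\le2/\alpha$.

Let $I_j$ be the largest block of size $h\le\alpha$, and let $s=\lceil\sqrt{\beta/h}\rceil\le\lceil\sqrt{7R}\rceil$. Consider the $L=hs^2\ge\beta$ cells $(i,x_1,x_2)\in I_j\times[s]^2$ in lexicographic order.

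Call $k$ heavy if $\pi_k\ge1/(2L)$. The heavy indices have total mass at least $1/2$. Lay their masses consecutively along an interval and cut it into $L$ equal pieces, one per cell. Place the remaining indices in distinct cells. This defines a joint law of an index $k\sim\pi$ and a cell, with three properties:

- Each cell has mass between $1/(2L)$ and $3/(2L)$.
- Each cell meets at most four indices.
- Each index meets at most five values of $i$, since $\pi_k\le2/h$ and each $i$ receives heavy mass at least $1/(2h)$.

Given the cell, choose $a\in[m]$ and $e\in\{1,2\}$ uniformly and independently. Output $Y=(g_ai,e,x_e)$. Let $J$ be $\omega$ times the joint law of $(Y,k)$. It has $2hs\le4\beta$ rows and degree at most $10ms$.

Let $z(Y)$ attain the minima in the energy, so that $\mathcal E_J(f)=\omega\,\mathbb E(f_k-z(Y))^2$. Write $\mathbb E_0$ for expectation when the cell, and hence $Y$, is uniform. After shifting $f$ and $z$, assume $\mathbb E_0z(Y)=0$.

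Decompose $z(i,e,x)=\bar z_e(x)+z'_e(i,x)$, where $z'_e$ has mean zero in $i$. Then
$$\mathbb E[z(Y)\mid\text{cell}]=\tfrac12\sum_e\bar z_e(x_e)+\tfrac12\sum_e\mathcal Az'_e(i,x_e).$$
The two summands are orthogonal under $\mathbb E_0$. The first has mean zero, and $x_1,x_2$ are independent. Its second moment is thus at most $\frac14\sum_e\mathbb E_0\bar z_e^2$. By Fact 3.4, the second moment of the other is at most $\frac{\varepsilon^2}2\sum_e\mathbb E_0z_e'^2$. Together they are at most $\frac12\mathbb E_0z(Y)^2$.

The bounds on the cell masses now give
$$\mathbb Ez(Y)^2\le\tfrac32\mathbb E_0z(Y)^2\le3\,\mathbb E_0\operatorname{Var}(z(Y)\mid\text{cell})\le6\,\mathbb E\operatorname{Var}(z(Y)\mid\text{cell}).$$
Since $k$ and $Y$ are independent given the cell, the right side is at most $6\,\mathbb E(f_k-z(Y))^2$. Thus $\mathbb Ef_k^2\le14\,\mathbb E(f_k-z(Y))^2$. Multiplying by $\omega$ proves the claim, because $\omega\pi_k=p_k$ on $[\alpha,\beta]$. ∎

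The spectral resistance appears when we join overlapping windows.

**Lemma 5.4 (Sparse Coupling).** There is an absolute constant $K\ge1$ with the following property. For every $R\ge2$, some coupling with at most $\rho$ rows and degree at most $K\sqrt R$ satisfies
$$\operatorname{Var}_p(f)\le CB_R\,\mathcal E_J(f)\quad\text{for all }f.$$

*Proof.* Let $t_0$ be minimal with $R^{t_0}\ge\rho$. All windows below are truncated at $\rho$. Partition the indices into $\mathcal W_1=[1,R]$ and $\mathcal W_t=(R^{t-1},R^t]$ for $2\le t\le t_0$.

For $t<t_0$, let $\alpha_t$ be the smallest $k\in(R^{t-1},R^t]$ with $p(R^t,Rk]\ge p(k,R^t]$. Define
$$\mathcal W'_t=[\alpha_t,R\alpha_t],\qquad v_t=\min_{R^{t-1}\le k\le R^t}w_R(k)>0 .$$
The overlap of $\mathcal W'_t$ with $\mathcal W_{t+1}$ has mass at least $w_R(\alpha_t)/2$. Its overlap with $\mathcal W_t$ has mass at least $w_R(\alpha_t-1)/2$. The latter follows from minimality, or directly if $\alpha_t-1=R^{t-1}$. Both overlaps thus have mass at least $v_t/2$.

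Apply Lemma 5.3 to every window, and let $\mathcal E$ be the sum of their energies. Let $z_t$ and $z'_t$ be the minimizing constants for $\mathcal W_t$ and $\mathcal W'_t$. Comparing $z_t$ and $z_{t+1}$ with $z'_t$ on the overlaps gives
$$\sum_tv_t(z_{t+1}-z_t)^2\le C\mathcal E .$$
Let $M_t$ be the mass of $\mathcal W_t$. By Fact 3.5,
$$\operatorname{Var}_p(f)\le28\,\mathcal E+2\operatorname{Var}_M(z)\le C(1+b)\mathcal E,$$
where $b=0$ if $t_0=1$, and otherwise
$$b=\max_{i\le j<t_0}p(0,R^i]\,p(R^j,\rho]\sum_{t=i}^j\frac1{v_t}.$$

To bound $b$, let $k_t$ attain the minimum in $v_t$. The cuts $k_t$ with $i<t\le j$ lie in $[R^i,R^j]$. They split by the parity of $t$ into at most two $R$-chains, so they contribute at most $2(B_R-1)$. The term $t=i$ contributes at most $B_R$, because $p(0,R^i]\le p(0,k_i]+v_i$. Hence $b\le3B_R$.

It remains to assemble one coupling. The matrix for $\mathcal W_t$ uses columns in $(R^{t-2},R^t]$, and the matrix for $\mathcal W'_t$ uses columns in $(R^{t-2},R^{t+1}]$. Each column is therefore used at most five times. Stack all matrices, divide by five, and add one row per column for its missing mass. The result has energy $\mathcal E/5$.

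In each of the two families, the right endpoints of the windows sum to at most $3\rho$. There are thus at most $25\rho$ rows. Add them together in groups of at most 25 to leave at most $\rho$ rows, and delete zero rows. This cannot decrease the energy, and the degree remains of order $\sqrt R$. ∎

### 5.3 Compressing to Two Computational Graphs

We still need to damp off-diagonal entries by a constant factor. The next lemma does this with two terms. It also incorporates any coupling of bounded degree.

**Lemma 5.5 (Two-Term Layers).** For every $s$ there is $c_s\in(0,1]$ with the following property. For every $\rho\ge1$, every $\Sigma$, and every coupling $J$ of degree at most $s$, there is a two-term layer $T:\mathbb R^{\rho\times\rho}\to\mathbb R^{2\rho\times2\rho}$ with $\|T(\Sigma)\|=1$ and
$$\|T(P)\|^2\le\|P\|^2-c_s\big(\|P_{\rm off}\|^2+\mathcal E_J(f)\big).$$
The square four-term layer $T^*T$ fixes $\Sigma$ and satisfies the same inequality.

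*Proof.* Constants $C_s$ depend only on $s$.

*Step 1: A graph on the singular directions.* Let $\Omega$ be the union of the blocks $I_j$, $j\ge1$, that meet $[\rho]$. Choose a map $\operatorname{par}:\Omega\to[\rho]$ that sends $I_j$ into $I_{j-1}$ and is at most 7-to-1. For $2\le k\le\rho$, set
$$\tau_a(k)=\operatorname{par}(g_ak)<k .$$
Form a graph on $[\rho]$ by joining $k$ to every $\tau_a(k)$, and by joining distinct indices that share a row of $J$. Its degree is at most $\Delta=8m+s^2$.

Give each index a color with three components:

1. With $q=2/\varepsilon^2$, each $k\le q^2$ receives a private symbol, and each larger $k$ receives its residue modulo $q$. This component is defined on all of $\Omega\cup\{1\}$.
2. A label $\chi(k)\in[\Delta^2+1]$, chosen greedily, distinguishes any two indices at distance at most two.
3. For $k\ge2$, the last component is the list $(\chi(\tau_a(k)))_{a\in[m]}$.

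Consider an orbit of ordered pairs of distinct points of $\Omega$. If some pair in it agrees in the first component, both of its blocks have size at least $q$. Counting residues then shows that at most a fraction $2/q=\varepsilon^2$ of the orbit agrees.

Number the colors by positive integers up to $C_s$, and let $D$ be the diagonal matrix of these numbers. For each edge with $l<k$, set $A_{lk}=1$ and $A_{kl}=-\sigma_k/\sigma_l$. All other entries of $A$ are zero. Then $\|A\|_2\le\Delta$, and $A\Sigma$ is antisymmetric. Hence both maps
$$L_1(P)=DP-PD,\qquad L_2(P)=AP+PA^\top$$
vanish at $\Sigma$.

*Step 2: These two maps detect every deviation.* We claim
$$\|P_{\rm off}\|^2+\mathcal E_J(f)\le C_s\big(\|L_1(P)\|^2+\|L_2(P)\|^2\big).\tag{5}$$
Let $P^\circ$ keep only the entries of $P$ whose two indices have the same color, and let $Q=L_2(P^\circ)$. Then
$$\|P-P^\circ\|\le\|L_1(P)\|,\qquad\|Q\|\le\|L_2(P)\|+2\Delta\|L_1(P)\| .$$

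No index has two neighbors of the same color. For an edge with $l<k$, this gives $Q_{lk}=\sigma_k(f_k-f_l)$. In each row of $J$, take $z$ to be the value of $f$ at the smallest index of that row. We obtain
$$\mathcal E_J(f)\le\sum_{\text{edges }l<k}p_k(f_k-f_l)^2\le\|Q\|^2 .$$

Now let $k\ne l$ have the same color, and put $k'=\tau_a(k)$ and $l'=\tau_a(l)$. The second component gives $k'\ne l'$, and the third gives $\chi(k')=\chi(l')$. Therefore only one term of each product in $L_2(P^\circ)$ can contribute:
$$Q_{k'l}=P^\circ_{kl}-\frac{\sigma_l}{\sigma_{l'}}P^\circ_{k'l'} .$$
On ordered pairs of distinct points of $\Omega$, define $F(k,l)=|(P^\circ_{\rm off})_{\operatorname{par}k,\operatorname{par}l}|$. Then $\|F\|\le7\|P^\circ_{\rm off}\|$. As $\sigma_l\le\sigma_{l'}$, averaging over $a$ yields
$$|P^\circ_{kl}|\le\mathcal AF(k,l)+\frac1m\sum_a|Q_{\tau_a(k),l}| .$$

Take Euclidean norms over the pairs $k\ne l$ of equal color. On these pairs, $\Pi F$ has norm at most $\varepsilon\|F\|$ by Step 1. So does $(\mathcal A-\Pi)F$, by Fact 3.4. For fixed $a$, the map $(k,l)\mapsto(\tau_a(k),l)$ is injective on these pairs. Thus
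$$\|P^\circ_{\rm off}\|\le14\varepsilon\|P^\circ_{\rm off}\|+\|Q\| .$$
This gives $\|P^\circ_{\rm off}\|\le2\|Q\|$ and proves (5).

*Step 3: From five terms to four.* With $G_0=D^2+A^\top A$, the operator $H_0=L_1^*L_1+L_2^*L_2$ is
$$H_0(P)=G_0P+PG_0-2DPD+APA+A^\top PA^\top .$$
On complex matrices, define the unitary maps $\mathcal U_t(P)=\Sigma^{\mathrm it}P\Sigma^{-\mathrm it}$, and set
$$H=\int_{\mathbb R}\mathcal U_tH_0\,\mathcal U_{-t}\,\frac{dt}{\cosh\pi t}.$$
The weight has total mass one. Each $\mathcal U_t$ fixes the diagonal and preserves $\|P_{\rm off}\|$. Applying (5) to real and imaginary parts therefore gives
$$H(\Sigma)=0,\qquad\langle P,H(P)\rangle\ge\big(\|P_{\rm off}\|^2+\mathcal E_J(f)\big)/C_s.\tag{6}$$

We use the identity $\int e^{\mathrm i\theta t}/\cosh(\pi t)\,dt=1/\cosh(\theta/2)$. It shows that the averaging divides the coefficient of $P_{k'l'}$ in output entry $(k,l)$ by $\cosh(\theta/2)$, where
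$$e^\theta=\frac{\sigma_k\sigma_{l'}}{\sigma_{k'}\sigma_l}.$$

The matrix $\tilde A=\Sigma^{-1/2}A\Sigma^{1/2}$ is antisymmetric. Its entries have magnitude at most one, so $\|\tilde A\|_2\le\Delta$. The coefficient of $P_{k'l'}$ in $(APA+A^\top PA^\top)_{kl}$ equals
$$A_{kk'}A_{l'l}+A_{k'k}A_{ll'}=-2\cosh(\theta/2)\,\tilde A_{kk'}\tilde A_{ll'} .$$
These two terms thus merge into $-2\tilde AP\tilde A^\top$. The term $DPD$ is unchanged. The matrix $G_0$ becomes a real symmetric matrix $G$ with $\|G\|_2\le\|G_0\|_2$. With $E=D+\tilde A$, we obtain
$$H(P)=GP+PG-EPE^\top-E^\top PE .$$

*Step 4: From four terms to two.* Let $\kappa=\|G\|_2+\|E\|_2^2\le C_s$, and set
$$S_1=(\kappa I-G-EE^\top)^{1/2},\qquad S_2=(\kappa I-G-E^\top E)^{1/2}.$$
Define
$$\sqrt{2\kappa}\;T(P)=\begin{pmatrix}E^\top\\S_1\end{pmatrix}P\begin{pmatrix}I&0\end{pmatrix}+\begin{pmatrix}I\\0\end{pmatrix}P\begin{pmatrix}E^\top&S_2\end{pmatrix}.$$
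Expanding the three non-zero blocks gives
$$2\kappa\|T(P)\|^2=\|E^\top P+PE^\top\|^2+\|S_1P\|^2+\|PS_2\|^2=2\kappa\|P\|^2-\langle P,H(P)\rangle .$$
The claims for $T$ follow from (6). Those for $T^*T$ follow because $T$ is a contraction that preserves the norm of $\Sigma$. ∎

## 6 Summary

### 6.1 The Optimal Margin

The constructions meet the bounds of Section 4 and answer Research Question 2.

**Theorem 6.1 (Optimal Margin).** For every target $V$ and every $r\ge4$,
$$\mu_r(V)\asymp\frac1{B_{r^2}(V)}\qquad\text{and}\qquad\nu_r(V)\asymp\frac1{B_r(V)},$$
with absolute constants. The first relation also holds for $r\in\{2,3\}$ if $2\rho\le\min\{n,d\}$.

*Proof.* The upper bounds are Theorem 4.1.

Apply Lemma 5.5 to the coupling of Lemma 5.4 with $R=2$. By (3), we get $\nu_4(V)\ge c/B_2$. If $2\rho\le\min\{n,d\}$, we also get $\mu_2(V)\ge c/B_2$. With Lemma 3.3, this proves the lower bounds for all $r$ below any fixed constant.

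For $r\ge6K$, let $R=\lfloor(r/(4K))^2\rfloor\ge2$. Take $J$ from Lemma 5.4, with its rows sorted by decreasing sum. Let $T'$ be the four-term layer of Lemma 5.5 for the target $T_J(\Sigma)$ and its diagonal coupling, which has degree one.

The composition $T'T_J$ has at most $4K\sqrt R\le r$ terms and output size at most $\rho$. It preserves the norm of $\Sigma$. By Lemma 5.1,
$$\begin{aligned}\|T'T_J(P)\|^2&\le\|T_J(P_{\rm diag})\|^2+(1-c_1)\|T_J(P_{\rm off})\|^2\\&\le\|P\|^2-\mathcal E_J(f)-c_1\|P_{\rm off}\|^2 .\end{aligned}$$
Lemma 5.4 and (3) give $\mu_r(V)\ge c/B_R$. Since $R\le r^2\le32K^2R$, Lemma 3.3 gives $\mu_r(V)\ge c/B_{r^2}$.

Finally, for $r\ge16$, passing from $T$ to $T^*T$ shows $\nu_r(V)\ge\mu_{\lfloor\sqrt r\rfloor}(V)$. One more application of Lemma 3.3 gives $\nu_r(V)\ge c/B_r$. ∎

### 6.2 Easy and Hard Targets

The table in Section 1.3 follows by evaluating the resistance.

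**Corollary 6.2 (Specific Spectra).** Let $R\ge2$.

1. Every $V$ of rank $\rho$ has $B_R\le2+4\rho/R$. If $p_1=1/2$ and $p_2=\dots=p_\rho$, then $B_R\ge1+\frac{\rho-1}{2(R-1)}$.
2. Every $V$ has $B_R\le2+2\sigma_1^2/\sigma_\rho^2$.
3. If $p_k\propto k^{-\eta}$ with $0\le\eta\ne1$, then $B_R$ is bounded in terms of $\eta$ alone.
4. If $p_k\propto1/k$, then $B_R\asymp1+\log^2\rho/\log^2R$.

*Proof.* Only the last cut of a chain can have $Rk_t>\rho$. In that case $w_R(k_\ell)=p(k_\ell,\rho]$, and the cut contributes at most one. For the upper bounds, it remains to treat cuts with $Rk_t\le\rho$.

For 1, monotonicity gives $p(k_t,\rho]/w_R(k_t)\le\rho/((R-1)k_t)$, and $\sum_t1/k_t\le2$. The lower bound uses the single cut $k_1=1$.

For 2, use $p(0,k_1]\le k_1p_1$, $w_R(k_t)\ge k_tp_\rho$, and $\sum_tk_1/k_t\le2$.

For 3, write $p_k=k^{-\eta}/Z$. Then $w_R(k_t)\ge2^{-\eta}k_t^{1-\eta}/Z$. If $\eta<1$, then $p(0,k_1]\le k_1^{1-\eta}/((1-\eta)Z)$. If $\eta>1$, then $p(k_\ell,\rho]\le k_\ell^{1-\eta}/((\eta-1)Z)$. In either case, the sum is bounded by a geometric series with ratio $2^{-|1-\eta|}$.

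For 4, we have $Z\asymp\log\rho$. There are at most $\log\rho/\log R$ cuts with $Rk_t\le\rho$, and each has $w_R(k_t)\ge\log R/(2Z)$. This proves the upper bound.

For the lower bound, we may assume that $\rho$ is large. Take the cuts $\lceil\rho^{1/3}\rceil R^t$, $t\ge0$, that do not exceed $\rho^{2/3}$. There are at least $\log\rho/(4\log R)$ of them, and each has $w_R\le\log R/Z$. Both mass factors are at least $1/4$. ∎

A hardest target puts half of its squared norm in one component and spreads the rest evenly. For this target and layers that reproduce it with a constant margin, Roth's count of $\rho$ graphs can be improved by at most a constant factor. Without the reproduction requirement, order $\sqrt\rho$ is necessary and sufficient.

The exceptional $1/k$ law is the embezzling spectrum of van Dam and Hayden (2003). It needs $\rho^{\Omega(1)}$ graphs for a constant margin, while every other fixed power law needs only four.

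## 7 Conclusion and Future Work

Two computational graphs can single out any representation. How strongly $r$ graphs can favor it is determined, up to absolute constants, by its spectral resistance.

Our results concern a single linear step. They bound singular value gaps, and do not limit the asymptotic convergence rate of non-normal layers. As in Roth's proposition, the constructed aggregation matrices are not confined to the edges of a given graph. Theorem 4.1 remains valid under that constraint, but a matching construction would have to depend on the graph.

The constants in our constructions are very small, and we have not optimized them. The order of the optimal margin also remains open for $r\in\{2,3\}$ when $2\rho>\min\{n,d\}$.
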